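\documentclass[letterpaper,oneside,11pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand*{\dd}{{\mathrm{d}}}
\newcommand*{\E}{{\mathbb{E}}}
\newcommand*{\cD}{{\mathcal{D}}}
\newcommand*{\cZ}{{\mathcal{Z}}}
\newcommand*{\pb}{{\bar{p}}}
\newcommand*{\bz}{{\mathbf{z}}}
\newcommand*{\dist}{\delta}

\title{A Short Proof of Renner's Bounds on the \\ Variational Distance
  of Repeated Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Suppose that two discrete distributions $P$ and $Q$ are both at
  least $p>0$ wherever they disagree. Renner bounded the variational
  distance $\dist(P^n,Q^n)$ of their $n$-fold products by
  $\sqrt{(n+1/p)/(\pi p)}\,\dist(P,Q)$ and by
  $\sqrt{n/(2p)}\,\dist(P,Q)$. We give a short proof of both bounds,
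  in which a randomized rounding reduces the problem to the mean
  displacement of a lazy random walk. The proof also improves $n+1/p$
  to $n+2$.
\end{abstract}

\section{Preliminaries}

All distributions $P,Q$ in this note live on a finite or countable set
$\cZ$, and $n$ is a positive integer. The \emph{product distribution}
$P^n$ gives probability $P(z_1)\cdots P(z_n)$ to
$\bz=(z_1,\ldots,z_n)\in\cZ^n$. We measure closeness by the
\emph{variational distance}
\[
  \dist(P,Q) := \frac12 \sum_{z\in\cZ} |Q(z)-P(z)| \ .
\]
Write $x_+:=\max(x,0)$ and $x_-:=\max(-x,0)$. As the values of $Q-P$
add up to zero,
\begin{equation} \label{eq:parts}
  \sum_{z\in\cZ} \bigl(Q(z)-P(z)\bigr)_+
  = \sum_{z\in\cZ} \bigl(Q(z)-P(z)\bigr)_-
  = \dist(P,Q) \ .
\end{equation}

The \emph{lazy random walk} with parameter $p\in(0,\frac12]$ is
$S_n:=Y_1+\cdots+Y_n$, where the steps $Y_i$ are independent and take
the values $1,-1,0$ with probabilities $p,p,1-2p$. It has mean zero
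and variance $2pn$.

\section{Main Result and Proof}

\subsection{Square-Root Bounds for the Variational Distance}

In general, $n$ repetitions of an experiment can multiply the
variational distance by almost $n$. Renner~\cite{Renner} showed that
the factor is at most of order $\sqrt n$ if the probabilities on which
the two distributions disagree stay away from zero. We prove his
result in the following slightly stronger form.

\begin{theorem} \label{thm:main}
  Let $P\neq Q$ be distributions on $\cZ$, put
  $\cD:=\{z: P(z)\neq Q(z)\}$, and assume that
  $\pb:=\inf_{z\in\cD}\min(P(z),Q(z))$ is positive. Then, for every
  $n\geq1$,
  \begin{equation} \label{eq:first}
    \dist(P^n,Q^n) \leq \sqrt{\frac{n+2}{\pi\pb}}\;\dist(P,Q)
  \end{equation}
  and
  \begin{equation} \label{eq:second}
    \dist(P^n,Q^n) \leq \sqrt{\frac{n}{2\pb}}\;\dist(P,Q) \ .
  \end{equation}
\end{theorem}

The set $\cD$ has at least two elements, so $\pb\leq\frac12$.
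Hence~\eqref{eq:first} implies the first bound
of~\cite[Lemma~2.1]{Renner}, which has $n+1/\pb$ in place of $n+2$.
Inequality~\eqref{eq:second} is the second bound of that lemma. (For
$P=Q$ there is nothing to prove.) As Renner points out, neither of the
constants $1/\pi$ and $1/2$ can be lowered.

The difficulty lies in the first bound. The second also follows from
the textbook comparison with the Hellinger distance,\footnote{With
  $B:=\sum_z\sqrt{P(z)Q(z)}$, one has $\dist(P^n,Q^n)^2\leq1-B^{2n}
  \leq n\sum_z(\sqrt{P(z)}-\sqrt{Q(z)})^2 \leq\frac{n}{4\pb}
  \sum_z(P(z)-Q(z))^2\leq\frac{n}{2\pb}\dist(P,Q)^2$. We do not use
  this.} but that argument does not reach the constant $1/\pi$. Further
upper bounds of order $\sqrt n$ are due to Fehr and
Vaudenay~\cite{FV}, and lower bounds to Reyzin~\cite{Reyzin} and
Kontorovich~\cite{Kon25}. Avital, Kontorovich, Vershynin and
Zou~\cite{AKVZ} determine the distance between arbitrary product
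distributions up to a universal factor, using a sum of independent
scores similar to the one below.

The only earlier proof of the first bound that we know is Renner's. It
joins $P$ to $Q$ by a chain of distributions that change in two values
at a time, and differentiates the distance along each link. The
derivative is a double sum of biased binomial terms, which is
estimated by telescoping, Stirling's formula, an analysis of integer
parts, and Jensen's inequality. We keep Renner's idea of integrating a
derivative along a path (see also~\cite{Kon26}), but go from $P$ to
$Q$ in a single segment. Our main observation is that the logarithmic
derivative of each factor, once scaled and randomly rounded, has the
same \emph{symmetric} three-point law at every point of the segment.
What remains is one elementary integral. Neither a chain of
distributions nor any estimate of binomial coefficients is needed.

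The tools themselves are classical. The rounding is a variant of the
convexity argument by which Hoeffding~\cite{Hoeffding} replaces a
bounded variable with its extreme values. The lazy random walk is also
the extremal case in Kanter's concentration inequality~\cite{Kanter},
where Mattner and Roos~\cite{MR} treat it by Fourier inversion. The
method of computing absolute moments from characteristic functions is
the one used by von Bahr and Esseen~\cite{vBE} and
Haagerup~\cite{Haagerup}; see~\cite{HT} for symmetric steps that may
vanish. We rely on no result of these papers.

\subsection{Proof of Theorem~\ref{thm:main}}

The first lemma passes from $P$ and $Q$ to the walk, and the second
estimates the walk.

\begin{lemma} \label{lem:round}
  Let $P$, $Q$ and $\pb>0$ be as in Theorem~\ref{thm:main}, and let
  $S_n$ be the lazy random walk with parameter $\pb$. Then
  \[
    \dist(P^n,Q^n) \leq \frac{\E|S_n|}{2\pb}\;\dist(P,Q) \ .
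  \]
\end{lemma}

\begin{proof}
  Put $\Delta:=Q-P$, $\varepsilon:=\dist(P,Q)$ and $P_t:=P+t\Delta$
  for $t\in[0,1]$. Discard all $z$ with $P(z)=Q(z)=0$, so that $P_t$
  is positive everywhere. Fix $t$, draw $Z_1,\ldots,Z_n$ independently
  from $P_t$, and set
  \[
    X_i := \frac{\pb}{\varepsilon}\cdot\frac{\Delta(Z_i)}{P_t(Z_i)} \ .
  \]
  By~\eqref{eq:parts}, we have $\E(X_i)_+=\E(X_i)_-=\pb$ and
  $|\Delta|\leq\varepsilon$. Since $P_t\geq\pb$ wherever
  $\Delta\neq0$, the latter gives $|X_i|\leq1$.

  Now round each $X_i$ independently: let $Y_i$ be the sign of $X_i$
  with probability $|X_i|$, and $0$ otherwise. Then
  $\Pr[Y_i=\pm1]=\E(X_i)_\pm=\pb$, so $\sum_iY_i$ is distributed as
  $S_n$, whatever the value of $t$. Its conditional mean given
  $Z_1,\ldots,Z_n$ is $\sum_iX_i$. The product rule and Jensen's
  inequality therefore yield
  \[
    \sum_{\bz\in\cZ^n}\Bigl|\frac{\dd}{\dd t}P_t^n(\bz)\Bigr|
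    = \sum_{\bz\in\cZ^n}P_t^n(\bz)\,
        \Bigl|\sum_{i=1}^n\frac{\Delta(z_i)}{P_t(z_i)}\Bigr|
    = \frac{\varepsilon}{\pb}\,\E\Bigl|\sum_{i=1}^nX_i\Bigr|
    \leq \frac{\varepsilon}{\pb}\,\E|S_n| \ .
  \]
  The integral of the left side over $t\in[0,1]$ is at least
  $\sum_{\bz}|Q^n(\bz)-P^n(\bz)|=2\dist(P^n,Q^n)$.
\end{proof}

\begin{lemma} \label{lem:walk}
  The lazy random walk with parameter $p\in(0,\frac12]$ satisfies, for
  every $n\geq1$,
  \[
    \E|S_n| \leq 2\sqrt{\frac{p\,(n+2)}{\pi}} \ .
  \]
\end{lemma}

\begin{proof}
  The steps have mean zero, so $\E|S_n|\leq\E|S_{n+1}|$. It thus
  suffices to prove the bound for even $n$, with $n+1$ in place of
  $n+2$. For even $n$, the inequality $1-\cos u\leq u^2/2$ gives
  \[
    \E\cos(uS_n) = \bigl(1-2p(1-\cos u)\bigr)^n \geq (1-pu^2)_+^n \ .
  \]
  Insert this into the integral formula~\eqref{eq:abs} for the
  absolute value, integrate by parts (the boundary terms vanish), and
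  substitute $\sqrt p\,u=\sin\theta$:
  \begin{align*}
    \E|S_n|
    \leq \frac2\pi\int_0^\infty\frac{1-(1-pu^2)_+^n}{u^2}\,\dd u
    &= \frac{4np}{\pi}\int_0^{1/\sqrt p}(1-pu^2)^{n-1}\,\dd u \\
    &= \frac{4n\sqrt p}{\pi}\int_0^{\pi/2}\cos^{2n-1}\theta\,\dd\theta \ .
  \end{align*}
  By~\eqref{eq:cos}, this is at most $2\sqrt{p/\pi}\cdot
  n/\sqrt{n-1/2}$. The claim follows because
  $n^2\leq(n+1)(n-\frac12)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Lemmas~\ref{lem:round} and~\ref{lem:walk} give~\eqref{eq:first}.
  Lemma~\ref{lem:round} and $\E|S_n|\leq\sqrt{\E S_n^2}=\sqrt{2\pb n}$
  give~\eqref{eq:second}.
\end{proof}

We remark that the factor in Lemma~\ref{lem:round} is the best
possible for each $n$ and each $\pb\in(0,\frac12)$. For small
$\varepsilon>0$, define $P$ and $Q$ on $\{-1,0,1\}$ by
$P(1)=Q(-1)=\pb$ and $P(-1)=Q(1)=\pb+\varepsilon$. Then
$\dist(P,Q)=\varepsilon$ and
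$Q^n(\bz)=(1+\varepsilon/\pb)^{z_1+\cdots+z_n}P^n(\bz)$. Hence
$\dist(P^n,Q^n)/\varepsilon$ tends to $\E|S_n|/(2\pb)$ as
$\varepsilon\to0$.

\appendix

\section{Appendix: Two Standard Integrals}

Rescaling the variable in the classical integral
$\int_0^\infty(1-\cos v)\,v^{-2}\,\dd v=\pi/2$ shows that, for real~$x$,
\begin{equation} \label{eq:abs}
  |x| = \frac2\pi\int_0^\infty\frac{1-\cos(ux)}{u^2}\,\dd u \ .
\end{equation}
Integrating $\tan\theta\geq\theta$ gives $\cos\theta\leq
e^{-\theta^2/2}$ on $[0,\pi/2]$. Thus, for $m>0$,
\begin{equation} \label{eq:cos}
  \int_0^{\pi/2}\cos^m\theta\,\dd\theta
  \leq \int_0^\infty e^{-m\theta^2/2}\,\dd\theta
  = \sqrt{\frac{\pi}{2m}} \ .
\end{equation}

\end{document}
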